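# Maximum Likelihood Factor Analysis and Randomized Pinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor analysis describes a covariance matrix as the sum of a diagonal matrix and a positive semidefinite matrix of low rank. Its likelihood is not concave, and known polynomial-time guarantees need restrictions such as a bounded number of factors or incoherent loadings. We study the problem for arbitrary covariance matrices and any number $r$ of factors. We propose an algorithm that conditions on a few observed variables and then solves a generalized eigenvalue problem. In polynomial time, it returns a model with $O(r^2/\epsilon^4)$ factors whose Kullback–Leibler loss is at most $1+\epsilon$ times that of the best $r$-factor model. In particular, it decomposes every exact $r$-factor covariance matrix using $O(r^2)$ factors. Applied to Gaussian data, it is an agnostic learner whose sample size is linear in the dimension. We also show that the increase in the number of factors cannot be avoided: approximating the minimum number within any constant is NP-hard, even at condition number two.

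## 1 Introduction

Factor analysis is one of the oldest latent variable models and a basic tool of unsupervised learning. It writes a random vector in $\mathbb R^p$ as $X=Wz+e$, where $z\sim N_r(0,I)$ and $e\sim N_p(0,\Psi)$ are independent and $\Psi$ is diagonal. The resulting covariance matrices form the set
$$
\mathcal M_r=\{\Psi+L\succ0:\ \Psi\succeq0\text{ diagonal},\ L\succeq0,\ \operatorname{rank}(L)\le r\}.
$$
Given $\Sigma\succ0$, the fitting problem is
$$
\mathrm{opt}_r(\Sigma)=\min_{M\in\mathcal M_r}\ell(\Sigma,M),\qquad 
\ell(\Sigma,M)=\operatorname{Tr}(M^{-1}\Sigma)-\log\det(M^{-1}\Sigma)-p. \tag{1.1}
$$
The loss is twice the Kullback–Leibler divergence of $N(0,\Sigma)$ from $N(0,M)$. When $\Sigma$ is a sample covariance matrix, (1.1) is maximum likelihood estimation [17]. Finding the least $r$ with $\mathrm{opt}_r(\Sigma)=0$ is known as minimum rank factor analysis, or the Frisch problem [19].

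If $\Psi$ is a multiple of the identity, principal component analysis solves (1.1) [22]. For general $\Psi$, the usual iterative methods are only known to reach stationary points. The standard convex relaxation can fail even when there is a single factor.

**Example 1.1.** Let $\Sigma=I+uu^\top$ with $u=(p,1,\dots,1)^\top$. The relaxation minimizes $\operatorname{Tr}(L)$ over decompositions $\Sigma=\Psi+L$. Set $L_0=uu^\top+\operatorname{diag}(-p,1,\dots,1)$. This matrix is positive semidefinite, with kernel spanned by $y=(1,-1,\dots,-1)^\top$. Every feasible $L$ satisfies $\operatorname{Tr}(L)-\operatorname{Tr}(L_0)=y^\top Ly\ge0$, and equality forces $Ly=0$ and hence $L=L_0$. The relaxation therefore returns $p-1$ factors, an instance of the failure described in [21]. Yet after conditioning on $X_1$, the other variables follow a one-factor model with equal loadings.

Efficiently computing a low-rank-plus-diagonal decomposition, even from an exactly known $\Sigma$, is described as an open problem by Kelner et al. [15]. Since insisting on exactly $r$ factors is NP-hard [23], we ask the following. *Can a polynomial-time algorithm compete with the best $r$-factor model on every $\Sigma$, using a number of factors that depends only on $r$ and the accuracy?* We show that it can.

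### 1.1 Main contributions

First, we give a randomized algorithm that returns $\widehat M\in\mathcal M_R$ with
$$
\ell(\Sigma,\widehat M)\le(1+\epsilon)\,\mathrm{opt}_r(\Sigma),\qquad R=O(r^2/\epsilon^4).
$$
There is no additive error and no assumption on coherence, eigengaps or conditioning. The number of operations is a fixed polynomial in $p$.

Next, we prove that the guarantee is stable under sampling noise. From $n$ Gaussian observations, the algorithm attains population loss $(1+O(\epsilon))\,\mathrm{opt}_r(\Sigma)+O(pr^2/(\epsilon^5n))$, whether or not the model is correctly specified.

Furthermore, one of our subroutines solves the least squares version of the problem, without sign constraints, to relative error $\epsilon$ with rank $O(r/\epsilon)$.

Finally, we show that achieving $R=O(r)$ is NP-hard. The optimal polynomial-time growth of $R$ is thus superlinear and at most quadratic. We do not determine it exactly, but we show that any exponent below two would improve on known algorithms for sparse solutions of linear systems.

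### 1.2 Related works

Algorithms for (1.1) include optimization of the profile likelihood [14], EM [20] and difference-of-convex programming [16]. They come with no global approximation guarantee. Branch and bound certifies optimality for a related loss [7], without a polynomial bound on its running time. Tunçel et al. [23] solve the exact problem in polynomial time for constant $r$ and prove NP-hardness in general. Our algorithm is polynomial for all $r$, and our lower bound extends their hardness result to constant-factor approximation of the rank.

A second line of work recovers the low-rank part under incoherence, by trace minimization [21] or by iteratively imputing the diagonal [25]. For arbitrary matrices and squared Frobenius loss, Musco et al. [18] obtain rank $O(r/\epsilon)$ with an additive error of $\epsilon$ times the squared norm of the off-diagonal part. Corollary 4.6 replaces this by relative error at the same order of rank. Kelner et al. [15] compute a diagonal scaling that suffices for sparse regression, but not a decomposition.

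Several tools used below are known. Conditioning on a few variables to reduce dependence is familiar from correlation rounding [3]. We use the leave-one-out sampling argument of Cohen et al. [9] and the local ratio method [4]. Estimating noise variances from off-diagonal blocks goes back to Albert [1] and Ihara and Kano [13]. Lemma 2.4 is a finite, model-free form of an observation of Guttman [11].

### 1.3 Organization of the paper

Section 2 rewrites (1.1) in terms of residual covariances. Section 3 describes the algorithm and its initialization. Section 4 states the guarantees and the lower bound. The appendices contain the proofs.

### 1.4 Notation

We write $x_+=\max(x,0)$, and $\wedge,\vee$ for minimum and maximum. Let $\phi(x)=x-1-\log x$. Submatrices are denoted by $A_{IJ}$, with $A_J=A_{JJ}$ and $*$ for all indices. The sum of the $r$ largest singular values of $A$ is $\|A\|_{[r]}$.

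For $A,B\succ0$, let $\mu_j(A)$ be the $j$th largest eigenvalue of $A$ and let $\lambda_j(A,B)=\mu_j(B^{-1/2}AB^{-1/2})$. Thus $\ell(A,B)=\sum_j\phi(\lambda_j(A,B))$. If $X\sim N(0,A)$, then $A/S=((A^{-1})_{S^c})^{-1}$ is the covariance of $X_{S^c}$ given $X_S$, and $A_{i|S}$ is the variance of $X_i$ given $X_{S\setminus\{i\}}$.

We write $A\approx_\gamma B$ if $e^{-\gamma}B\preceq A\preceq e^\gamma B$. This relation is preserved by taking inverses, principal submatrices, diagonal parts and Schur complements. The letter $C$ denotes absolute constants whose values may change.

Running times count real arithmetic operations, logarithms and eigendecompositions. We do not analyze rounding errors or optimize constants.

## 2 Residual Covariances

For fixed $\Psi$, problem (1.1) is a generalized eigenvalue problem. The following fact is classical [14, 16].

**Lemma 2.1.** Let $\Psi\succ0$ be diagonal, and let $(\lambda_j,q_j)$ be the eigenpairs of $\Psi^{-1/2}\Sigma\Psi^{-1/2}$ in decreasing order. The minimum of $\ell(\Sigma,\Psi+L)$ over $L\succeq0$ of rank at most $m$ is
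$$
\sum_j\phi(\lambda_j\wedge1)+\sum_{j>m}\phi(\lambda_j\vee1). \tag{2.1}
$$
It is attained at $L=\Psi^{1/2}\sum_{j\le m}(\lambda_j-1)_+q_jq_j^\top\Psi^{1/2}$.

It will be convenient to work with the covariance that remains once the factors are known.

**Definition 2.2.** A matrix $\Gamma\succ0$ is an *$r$-residual* of $\Sigma$ if $\Sigma-\Gamma$ is positive semidefinite with rank at most $r$. Its *total correlation* is $\tau(\Gamma)=\sum_i\log\Gamma_{ii}-\log\det\Gamma\ge0$.

For $\Psi=\operatorname{diag}(\psi_i)\succ0$, direct calculation gives
$$
\ell(\Gamma,\Psi)=\tau(\Gamma)+\sum_i\phi(\Gamma_{ii}/\psi_i). \tag{2.2}
$$
To *pin* a variable means to condition on it. Pinning never increases total correlation, and it costs one factor per variable.

**Lemma 2.3.** Let $\Gamma$ be an $r$-residual of $\Sigma$ and let $S\subset[p]$.

1. $\Gamma/S$ is an $r$-residual of $\Sigma/S$.
2. $\tau(\Gamma/S)+\sum_{i\notin S}\log(\Gamma_{ii}/\Gamma_{i|S})\le\tau(\Gamma)$. This holds for every $\Gamma\succ0$.
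3. If $M'\in\mathcal M_m$ is indexed by $S^c$, then
$$
M=\Sigma_{*S}\Sigma_S^{-1}\Sigma_{S*}+(0_S\oplus M') \tag{2.3}
$$
belongs to $\mathcal M_{m+|S|}$ and satisfies $\ell(\Sigma,M)=\ell(\Sigma/S,M')$.

Fix $\epsilon\in(0,1)$ and an $r$-residual $\Gamma$. Call $i$ *exposed given $S$* if $\Sigma_{i|S}>e^\epsilon\Gamma_{ii}$. In words, the other variables of $S$ predict $X_i$ noticeably worse than the factors do.

**Lemma 2.4.** Every set $S$ contains at most $4r/\epsilon$ indices that are exposed given $S$.

## 3 Factor Analysis with Randomized Pinning

### 3.1 Motivation

Formula (2.1) treats errors in $\Psi$ asymmetrically. Underestimating one noise variance creates a large generalized eigenvalue, which one extra factor absorbs. Overestimating it creates a small eigenvalue, which no number of factors can absorb. Pinning the variable repairs either error.

Our initialization estimates all but $O(r/\epsilon)$ noise variances accurately, but it does not reveal which ones are wrong. We will show that if the wrong entries matter, then they carry a noticeable share of the extreme generalized eigenvectors. Sampling coordinates from these eigenvectors therefore finds them.

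### 3.2 Algorithm

Fix $r\ge1$ and $0<\epsilon\le1/10$, and set
$$
b=\lceil4r/\epsilon\rceil,\quad h=50b,\quad m=r+h,\quad t=\lceil m/\epsilon\rceil,\quad T=\lceil8th/\epsilon\rceil,
$$
$$
R=2b+\lceil20b/\epsilon\rceil+T+3t=O(r^2/\epsilon^4).
$$
If $p\le R$, we return $\Sigma$ itself. From now on assume $p>R$.

**Algorithm 1 (Randomized pinning).**

*Input:* $\Sigma$, together with the set $S$ and the diagonal matrix $\widehat\Psi\succ0$ on $S^c$ produced by Algorithm 2.

1. Set $J=S^c$.
2. Repeat the following $T$ times. Let $\Pi$ project onto the eigenvectors for the $t$ largest and $t$ smallest eigenvalues of $\widehat\Psi_J^{-1/2}(\Sigma/J^c)\widehat\Psi_J^{-1/2}$. Draw $i\in J$ with probability $\Pi_{ii}/(2t)$ and remove it from $J$.
3. Let $M'$ be the $m$-factor fit of Lemma 2.1 for $(\Sigma/J^c,\widehat\Psi_J)$.

*Output:* the matrix $\widehat M$ given by (2.3) with pinned set $J^c$.

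Algorithm 2 guarantees $|S|\le2b+20b/\epsilon$. Hence $|J|>3t$ throughout, and $\widehat M\in\mathcal M_R$ always. The cost is $O(p)$ inversions and eigendecompositions.

### 3.3 Initialization via random splitting

A *random split* assigns each index independently to $B$ or $B'$ with probability $1/2$. We use it to separate the diagonal of a matrix from its low-rank part.

**Definition 3.1.** For a square matrix $A$, the *split estimator* $\widehat d$ is computed as follows. Draw a random split. Let $P$ project onto the $2r$ leading left singular vectors of $A_{BB'}$, or onto its column space if its rank is smaller, and let $Q=I-P$. For $i\in B$, set
$$
\widehat d_i=(QA_B)_{ii}/Q_{ii}\ \text{ if }Q_{ii}\ge1/2,\qquad \widehat d_i=0\ \text{ otherwise}.
$$
For $i\in B'$, exchange the two halves.

This estimator has small additive error, whereas the likelihood depends on multiplicative error. We therefore first pin enough variables that most conditional variances are close to the noise variances.

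**Algorithm 2 (Initialization).**

1. Draw a random split. Let $w_i=\Sigma_{i|B'}$ for $i\in B$ and $w_i=\Sigma_{i|B}$ for $i\in B'$. For any set $S$, define
$$
y_i(S)=\log(\Sigma_{i|S}/w_i),\qquad s_i(S)=(y_i(S)-4\epsilon)_+,\qquad \sigma(S)=\sum_{i\notin S}s_i(S).
$$
2. Set $\xi=0\in\mathbb R^p$. For $l=1,\dots,p$:
   - Find a set $S_l$ of size $2b$ such that no exchange of one element increases $\log\det\Sigma_{S_l}-\sum_{j\in S_l}(\log w_j+\xi_j)$ by more than $\epsilon$.
   - Compute $\theta_l=(\min_{j\in S_l}\{y_j(S_l)-\xi_j\}-3\epsilon)_+$ and add it to $\xi_j$ for every $j\in S_l$.
3. Let $S_0$ be the set $S_l$ with the smallest $\sigma(S_l)$. Form $U$ by including each $i\notin S_0$ independently with probability $\pi_i=1\wedge\frac{b\,s_i(S_0)}{\epsilon\,\sigma(S_0)}$, where $0/0=0$. Set $S=S_0\cup U$ if $|U|\le20b/\epsilon$, and $S=S_0$ otherwise.
4. Apply the split estimator, with a fresh split, to the correlation matrix of $\Sigma/S$. Let $\widetilde d_i$ be the projection of $\widehat d_i$ onto $[e^{-7\epsilon},1]$.

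*Output:* $S$ and $\widehat\Psi=\operatorname{diag}(\widetilde d_i\,\Sigma_{i|S})_{i\notin S}$.

Greedy pivoting finds a principal minor of order $k$ within a factor $(k!)^2$ of the largest [8]. Started from the greedy set for the rescaled matrix, each search in line 2 ends after $O(b\log b/\epsilon)$ exchanges. Since $R<p$, the whole procedure takes time polynomial in $p$ alone.

## 4 Theoretical Results

We first state the guarantees for the complete procedure, then analyze the initialization, and end with the lower bound.

### 4.1 Main results

The main theorem allows the input $\Sigma$ to be a perturbation of a reference matrix $\Sigma^\circ$, which the algorithm does not know.

**Theorem 4.1.** Let $\Sigma\approx_\gamma\Sigma^\circ$ with $0\le\gamma\le\epsilon\le1/10$, and let $M\in\mathcal M_r$. On input $\Sigma$, the procedure returns $\widehat M\in\mathcal M_R$, and with probability at least $1/2$,
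$$
\ell(\Sigma,\widehat M)\le\ell(\Sigma,M)+C\epsilon\,\ell(\Sigma^\circ,M)+\frac{Cr\gamma^2}{\epsilon}. \tag{4.1}
$$

The left side is computable, so the best of $k$ independent runs satisfies (4.1) with probability at least $1-2^{-k}$. Taking $\Sigma^\circ=\Sigma$ and $\gamma=0$, and dividing $\epsilon$ by a constant, gives the following.

**Corollary 4.2.** For every $\Sigma\succ0$, $r\ge1$ and $\epsilon\in(0,1)$, one can compute in time $k\cdot\mathrm{poly}(p)$ a model $\widehat M$ with $O(r^2/\epsilon^4)$ factors such that, with probability at least $1-2^{-k}$,
$$
\ell(\Sigma,\widehat M)\le(1+\epsilon)\,\mathrm{opt}_r(\Sigma).
$$
If $\Sigma\in\mathcal M_r$, taking $\epsilon$ constant yields an exact decomposition with $O(r^2)$ factors.

Corollary 4.2 alone gives a poor statistical bound. The optimal loss for a sample covariance matrix is typically of order $p^2/n$, even when the model is correct. In (4.1), however, $\epsilon$ multiplies only the population loss. This leads to a sample size linear in $p$.

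**Theorem 4.3.** Let $X^{(1)},\dots,X^{(n)}$ be i.i.d. $N_p(0,\Sigma)$ for an arbitrary $\Sigma\succ0$. Let $0<\epsilon\le1/10$ and $n\ge Cpr^2/\epsilon^6$. Let $\widehat M$ be the best of $k$ runs on $\widehat\Sigma=n^{-1}\sum_iX^{(i)}X^{(i)\top}$. With probability at least $1-4e^{-p}-2^{-k}$,
$$
\ell(\Sigma,\widehat M)\le\underbrace{(1+C\epsilon)\,\mathrm{opt}_r(\Sigma)}_{\text{approximation error}}+\underbrace{\frac{Cpr^2}{\epsilon^5n}}_{\text{statistical error}}.
$$

For fixed $r$ and $\epsilon$, the statistical error has order $p/n$. This is already the minimax rate for diagonal $\Sigma$.

**Outline of proof.** We replace $M$ by a residual $\Gamma$ with $\tau(\Gamma)\le\ell(\Sigma,M)$. Theorem 4.4 below shows that $\widehat\Psi$ fits $\Gamma/S$ almost optimally outside an unknown set $H$ of size at most $h$. By interlacing, $r+h$ factors then control the second sum in (2.1). For the first sum, each iteration has two cases. If $H$ has weight at most $\epsilon$ under $\Pi$, then pinning $H$ would gain almost nothing, so the sum is already small enough. Otherwise, the iteration pins an element of $H$ with probability at least $\epsilon/(2t)$, and there are only $h$ elements to pin.

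### 4.2 Analysis of initialization

**Theorem 4.4.** Let $\Gamma$ be an $r$-residual of $\Sigma$, and let $\Gamma\approx_\gamma\Gamma^\circ$ with $\gamma\le\epsilon$. Write $\Delta=\tau(\Gamma^\circ)$ and $\Delta_k=\Delta+k\gamma^2$. With probability at least $3/4$, the output of Algorithm 2 has the following property. There are a set $H\subset S^c$ with $|H|\le h$ and a diagonal $\Psi'\succ0$, equal to $\widehat\Psi$ outside $H$, such that $\lambda_j^*=\lambda_j(\Gamma/S,\Psi')$ satisfy
$$
\sum_j\phi(\lambda_j^*)\le\tau(\Gamma)+C\epsilon\Delta_r,\qquad 
\max_{|I|\le t}\sum_{j\in I}\phi(\lambda_j^*)\le C\Delta_t. \tag{4.2}
$$

The proof uses the following property of the split estimator.

**Proposition 4.5.** Let $A=\operatorname{diag}(d)+L+E$, where $\operatorname{rank}(L)\le r$ and $E$ has zero diagonal. There is a set $H_1$, depending on the split, such that
$$
\mathbb E|H_1|\le16r,\qquad \mathbb E\sum_{i\notin H_1}|\widehat d_i-d_i|\le36\|E\|_{[r]}.
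$$

This already gives the least squares result.

**Corollary 4.6.** Let $A$ be any square matrix and let $\epsilon\in(0,1)$. Let $\widehat L$ be a best approximation of $A-\operatorname{diag}(\widehat d)$ of rank at most $\lceil Cr/\epsilon\rceil$. With probability at least $1/2$,
$$
\|A-\operatorname{diag}(\widehat d)-\widehat L\|_{\rm F}^2\le(1+\epsilon)\inf_{d,\ \operatorname{rank}(L)\le r}\|A-\operatorname{diag}(d)-L\|_{\rm F}^2 .
$$

### 4.3 A lower bound on the number of factors

Corollary 4.6 needs rank only linear in $r$. The constraint $L\succeq0$ makes factor analysis harder.

**Theorem 4.7.** For every constant $c\ge1$, given a rational matrix $\Sigma$ and an integer $r$, it is NP-hard to distinguish $\Sigma\in\mathcal M_r$ from $\Sigma\notin\mathcal M_{\lfloor cr\rfloor}$. This remains true when $\Sigma$ has condition number at most two.

With $O(r)$ factors, it is therefore NP-hard to achieve any finite multiple of $\mathrm{opt}_r(\Sigma)$.

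The reduction also bears on the exponent two. Suppose that every $\Sigma\in\mathcal M_r$ could be decomposed efficiently with $O(r^a)$ factors for some $1\le a<2$. Consider a $d$-dimensional rational affine space containing a vector with at most $d$ nonzero entries. By Lemma C.1, one could efficiently find a vector in it with $O(d^a)$ nonzero entries. The best polynomial-time guarantee we know for this task, obtained by the sampling method of [6], is $d^2$ up to a logarithmic factor.

## Appendix A Proof of Lemmas in Section 2

### A.1 Proof of Lemma 2.3

Inversion reverses the semidefinite order, and $\Gamma^{-1}-\Sigma^{-1}=\Gamma^{-1}(\Sigma-\Gamma)\Sigma^{-1}$. So $\Gamma$ is an $r$-residual exactly when $\Gamma^{-1}-\Sigma^{-1}$ is positive semidefinite of rank at most $r$. This property passes to principal submatrices, which proves part 1.

Since $\det\Gamma=\det\Gamma_S\det(\Gamma/S)$, the two sides of part 2 differ by $\tau(\Gamma_S)\ge0$.

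For part 3, the first term of (2.3) is positive semidefinite of rank $|S|$. The laws $N(0,M)$ and $N(0,\Sigma)$ have the same marginal on $S$ and the same conditional mean given $X_S$. Their conditional covariances are $M'$ and $\Sigma/S$. The chain rule for the divergence completes the proof. ∎

### A.2 Proof of Lemma 2.4

Rescale the coordinates so that $\Gamma$ has unit diagonal. Let $J\subset S$ be the set of exposed indices and let $k=|J|$. We may assume $k>r$. For $j\in J$,
$$
(\Sigma_J^{-1})_{jj}=1/\Sigma_{j|J}\le1/\Sigma_{j|S}<e^{-\epsilon}.
$$
Weyl's inequality gives $\mu_{i+r}(\Sigma_J)\le\mu_i(\Gamma_J)$. Hence the $k-r$ smallest eigenvalues of $\Sigma_J$ sum to at most $k$. By Cauchy–Schwarz,
$$
ke^{-\epsilon}\ge\operatorname{Tr}(\Sigma_J^{-1})\ge(k-r)^2/k\ge k-2r.
$$
The claim follows from $1-e^{-\epsilon}\ge\epsilon/2$. ∎

## Appendix B Proof of Main Results

We use two scalar inequalities. For $x>0$ and $|u|\le1$,
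$$
|x-1|\le\sqrt{2\phi(x)}+\phi(x),\qquad \phi(e^ux)\le C(\phi(x)+u^2). \tag{B.1}
$$
The first follows from $\phi(x)\ge(1-x)^2/2$ for $x\le1$ and $\phi(1+y+y^2/2)\ge y^2/2$ for $y\ge0$. The second follows from the first and the identity $\phi(e^ux)=\phi(x)+\phi(e^u)+(e^u-1)(x-1)$.

Define
$$
f(x)=\phi\Big(\frac1{1+x_+}\Big)=\int_0^{x_+}\frac{u\,du}{(1+u)^2},\qquad N(K)=\sum_jf(\mu_j(K)-1).
$$
For $K=\Psi^{1/2}\Sigma^{-1}\Psi^{1/2}$, the quantity $N(K)$ is the first sum in (2.1). By Cauchy interlacing, $N$ does not increase on passing to a principal submatrix. The next proposition bounds how much it can decrease.

**Proposition B.1.** Let $K\succ0$ have order greater than $3t$. Let $\Pi$ project onto the eigenvectors for its $t$ largest and $t$ smallest eigenvalues. Let $\underline\mu$ be its $(t+1)$th smallest eigenvalue and let $\beta=(1-\underline\mu)_+$. Suppose $K'$ is obtained by deleting the rows and columns in a set $H$ with $|H|\le h$ and $\operatorname{Tr}(\Pi_H)\le\epsilon$. Then
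$$
N(K)\le N(K')+C\epsilon\Big(\sum_{j\le t}f(\mu_j(K')-1)+t\beta^2\Big).
$$

### B.1 Proof of Theorem 4.1

We assume Proposition B.1 and Theorem 4.4, which are proved in Sections B.2 and B.3.

**Step (1): choosing the residual.** The law of $\widehat M$ does not depend on $M$, and the right side of (4.1) is continuous in $M$. By replacing $M$ with $M+\eta I$ and letting $\eta\downarrow0$, we may assume $M=\Psi+L$ with $\Psi\succ0$.

For a sequence $(\lambda_j)$, put $\bar\lambda_j=\lambda_j\wedge1$ for $j\le r$ and $\bar\lambda_j=\lambda_j$ for $j>r$. With $q_j$ as in Lemma 2.1 for $(\Sigma,\Psi)$, define
$$
\Gamma=\Psi^{1/2}\sum_j\bar\lambda_j(\Sigma,\Psi)q_jq_j^\top\Psi^{1/2},\qquad 
\Gamma^\circ=\Psi^{1/2}\sum_j\bar\lambda_j(\Sigma^\circ,\Psi)q_jq_j^\top\Psi^{1/2}.
$$
Then $\Gamma$ is an $r$-residual of $\Sigma$, and $\Gamma\approx_\gamma\Gamma^\circ$ by Courant–Fischer. By (2.2) and Lemma 2.1,
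$$
\tau(\Gamma)\le\ell(\Gamma,\Psi)\le\ell(\Sigma,M),\qquad \Delta\le\ell(\Gamma^\circ,\Psi)\le\ell(\Sigma^\circ,M). \tag{B.2}
$$
Fix an outcome of Algorithm 2 for which the conclusion of Theorem 4.4 holds.

**Step (2): interlacing.** Let
$$
K=\widehat\Psi^{1/2}(\Sigma/S)^{-1}\widehat\Psi^{1/2},\qquad K^*=\Psi'^{1/2}(\Gamma/S)^{-1}\Psi'^{1/2}.
$$
The eigenvalues of $K^*$ are $1/\lambda_j^*$. For $J\subset S^c$, the matrix $K_J$ is the inverse of the matrix in line 2 of Algorithm 1. Write $\lambda_j^J=\lambda_j(\Sigma/J^c,\widehat\Psi_J)$.

Since $\Psi'=\widehat\Psi$ outside $H$, the matrix $K^*_{J\setminus H}-K_{J\setminus H}$ is positive semidefinite of rank at most $r$. Weyl's inequality and Cauchy interlacing give
$$
\mu_j(K_{J\setminus H})\le\mu_j(K^*),\qquad \lambda^J_{j+r+h}\le\lambda^{J\setminus H}_{j+r}\le\lambda_j^*. \tag{B.3}
$$
For the final set $J$, Lemmas 2.1 and 2.3 and (B.3) therefore yield
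$$
\ell(\Sigma,\widehat M)=N(K_J)+\sum_{j>m}\phi(\lambda_j^J\vee1)\le N(K_J)+\sum_j\phi(\lambda_j^*\vee1). \tag{B.4}
$$

**Step (3): good iterations.** Call an iteration *good* if its current $J$ and $\Pi$ satisfy $\operatorname{Tr}(\Pi_{H\cap J})\le\epsilon$. At a good iteration, apply Proposition B.1 to $K_J$ and $H\cap J$.

By (B.3) and (4.2), $\sum_{j\le t}f(\mu_j(K_{J\setminus H})-1)\le C\Delta_t$. Also, $1/(1-\beta)=\lambda^J_{t+1}\vee1\le\lambda_j^*\vee1$ for all $j\le t-m$. Since $\phi(1/(1-\beta))\ge\beta^2/2$ and $t-m\ge t/2$, (4.2) gives $t\beta^2\le C\Delta_t$. Hence
$$
N(K_J)\le N(K^*)+C\epsilon\Delta_t=\sum_j\phi(\lambda_j^*\wedge1)+C\epsilon\Delta_t. \tag{B.5}
$$
Later iterations only shrink $J$, so (B.5) also holds for the final set.

An iteration that is not good removes an element of $H$ with conditional probability at least $\epsilon/(2t)$. At most $h$ such removals occur. The expected number of iterations that are not good is therefore at most $2th/\epsilon\le T/4$. By Markov's inequality, some iteration is good with probability at least $3/4$.

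Combining (B.4), (B.5) and (4.2), with overall probability at least $1/2$,
$$
\ell(\Sigma,\widehat M)\le\tau(\Gamma)+C\epsilon(\Delta+t\gamma^2).
$$
Now use (B.2) and $t\le Cr/\epsilon^2$. ∎

### B.2 Proof of Proposition B.1

Write $\mu_j=\mu_j(K)$ and $\mu_j'=\mu_j(K')$. Fix $j\le t$. For $x$ in the span of the $j$ leading eigenvectors, define
$$
y=-(I-\Pi)_{*H}(I-\Pi_H)^{-1}x_H.
$$
Then $\Pi y=0$ and $(x+y)_H=0$. Since $\|\Pi_H\|_{\rm op}\le\epsilon$, we have $\|x_H\|^2\le\epsilon\|x\|^2$, and so
$$
\|y\|^2=x_H^\top(I-\Pi_H)^{-1}x_H\le\frac{\epsilon}{1-\epsilon}\|x\|^2.
$$
The vectors $x$ and $y$ lie in orthogonal invariant subspaces of $K$, and $\underline\mu\le\mu_j$. The Rayleigh quotient of $x+y$ is therefore at least $(1-\epsilon)\mu_j+\epsilon\underline\mu$. The vectors $x+y$ form a $j$-dimensional space supported outside $H$. Courant–Fischer gives
$$
(1-\epsilon)(\mu_j-1)\le\mu_j'-1+\epsilon\beta.
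$$

The integral formula for $f$ shows that $f((1-\epsilon)x)\ge(1-\epsilon)^2f(x)$. It also gives $f(x)\ge x^2/(2(1+x)^2)$ for $x\ge0$, whence $(f')^2\le2f$. So $\sqrt f$ is nondecreasing and $1$-Lipschitz, and
$$
(1-\epsilon)\sqrt{f(\mu_j-1)}\le\sqrt{f(\mu_j'-1)}+\epsilon\beta.
$$
Square this, use $(u+\epsilon v)^2\le(1+\epsilon)(u^2+\epsilon v^2)$, and sum over $j\le t$. With $\omega=\sum_{j\le t}f(\mu_j'-1)+t\beta^2$, we obtain
$$
\sum_{j\le t}f(\mu_j-1)\le\sum_{j\le t}f(\mu_j'-1)+C\epsilon\omega.
$$
The terms of $N(K)$ with $t<j\le t+h$ sum to at most $h/t\le\epsilon$ times the left side, and hence to at most $C\epsilon\omega$. By interlacing, $\mu_{j+h}\le\mu_j'$, so the remaining terms sum to at most $\sum_{j>t}f(\mu_j'-1)$. Adding the three bounds proves the claim. ∎

### B.3 Proof of Theorem 4.4

Apply part 2 of Lemma 2.3 to both $\Gamma$ and $\Gamma^\circ$. Since $\gamma\le\epsilon$, every set $S$ satisfies
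$$
Y(S):=\sum_{i\notin S}\Big(\log\frac{\Gamma_{ii}}{\Gamma_{i|S}}-2\epsilon\Big)_+\le\Delta\wedge\big(\tau(\Gamma)-\tau(\Gamma/S)\big). \tag{B.6}
$$

We also need a sampling inequality. Suppose a random set $U$ contains each $i$ independently with probability $\pi_i$. Whether $i$ is exposed given $U$ depends only on $U\setminus\{i\}$. Lemma 2.4 thus gives
$$
\sum_i\pi_i\,\mathbb P(i\text{ exposed given }U)=\mathbb E\,|\{i\in U:\ i\text{ exposed given }U\}|\le b. \tag{B.7}
$$

**Step (1): the first split.** Put
$$
a_i=(\log(\Gamma_{ii}/w_i)-2\epsilon)_+,\qquad H_0=\{i:w_i>e^\epsilon\Gamma_{ii}\}.
$$
Since $\Sigma\succeq\Gamma$, conditional variances under $\Sigma$ are at least those under $\Gamma$. Hence $\sum_ia_i\le Y(B)+Y(B')\le2\Delta$.

An index belongs to $H_0\cap B$ exactly when it lies outside $B'$ and is exposed given $B'$. So (B.7) with $\pi_i=1/2$ gives $\mathbb E|H_0\cap B|\le b$. By symmetry, $\mathbb E|H_0|\le2b$.

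**Step (2): the set $S_0$.** Consider iteration $l$ of line 2, before $\xi$ is updated. Exchanging $j\in S_l$ for $i\notin S_l$ changes the objective by
$$
\big(y_i(S_l\setminus\{j\})-\xi_i\big)-\big(y_j(S_l)-\xi_j\big)\le\epsilon.
$$
Since $y_i(S_l)\le y_i(S_l\setminus\{j\})$, it follows that
$$
s_i(S_l)\le\xi_i+\theta_l\qquad(i\notin S_l). \tag{B.8}
$$
By Lemma 2.4, at least $b$ indices $j\in S_l$ are not exposed given $S_l$. Each of them satisfies $y_j(S_l)\le a_j+3\epsilon$. If $\theta_l>0$, each therefore satisfies $a_j-\xi_j\ge\theta_l$. The update then lowers $\sum_j(a_j-\xi_j)_+$ by at least $b\theta_l$.

Consequently, $\sum_l\theta_l\le2\Delta/b$, and $\sum_i\xi_i\le4\Delta$ at all times. Some iteration has $p\theta_l\le2\Delta/b$. Summing (B.8) at that iteration gives $\sigma(S_0)\le6\Delta$.

**Step (3): the set $U$.** Condition on the first split, and define
$$
Z=\sum_{i\notin S_0\cup U\cup H_0}\Big(\log\frac{\Sigma_{i|S_0\cup U}}{\Gamma_{ii}}-5\epsilon\Big)_+.
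$$
The $i$th term is at most $s_i(S_0)$, because $w_i\le e^\epsilon\Gamma_{ii}$. It vanishes unless $i$ is exposed given $U$. Moreover, $i\notin U$ implies $\pi_i<1$, so that $s_i(S_0)=\pi_i\epsilon\sigma(S_0)/b$. By (B.7),
$$
\mathbb EZ\le\epsilon\sigma(S_0)\le6\epsilon\Delta,\qquad \mathbb E|U|\le b/\epsilon.
$$
By Markov's inequality, outside an event of probability at most $3/20$,
$$
|H_0|\le40b,\qquad S=S_0\cup U,\qquad Z\le120\epsilon\Delta.
$$

**Step (4): the split estimator.** Let $g_i=\Gamma_{i|S}$ and $d_i=g_i/\Sigma_{i|S}\in(0,1]$. Let $D=\operatorname{diag}(d)$, and let $\Omega$ be the correlation matrix of $\Gamma/S$. By part 1 of Lemma 2.3, the correlation matrix of $\Sigma/S$ equals $D+L+E$, where $\operatorname{rank}(L)\le r$ and $E=D^{1/2}(\Omega-I)D^{1/2}$ has zero diagonal.

The eigenvalues of $\Omega$ are within a factor $e^{2\gamma}$ of those of the correlation matrix of $\Gamma^\circ/S$. The $\phi$-values of the latter sum to $\tau(\Gamma^\circ/S)\le\Delta$. By (B.1), the $\phi$-values of any $r$ eigenvalues of $\Omega$ sum to at most $C\Delta_r$, and so
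$$
\kappa:=\|E\|_{[r]}\le\|\Omega-I\|_{[r]}\le C\big(\sqrt{r\Delta_r}+\Delta_r\big).
$$
Considering the cases $\Delta_r\ge r$ and $\Delta_r\le r$ separately gives $\kappa\wedge(\kappa^2/r)\le C\Delta_r$.

By Proposition 4.5, outside a further event of probability at most $2/20$, we have $|H_1|\le320r\le8b$ and $\sum_{i\notin H_1}|\widehat d_i-d_i|\le720\kappa$. Let $H_2$ index the $b$ largest terms of this sum, and put $H=(H_0\cup H_1\cup H_2)\setminus S$. Then $|H|\le h$, and each remaining term is at most $720\kappa/b$.

Let $\bar d_i=d_i\vee e^{-7\epsilon}$, which is the projection of $d_i$ onto $[e^{-7\epsilon},1]$. Then $u_i=\log(\bar d_i/\widetilde d_i)$ satisfies $|u_i|\le7\epsilon\wedge C|\widehat d_i-d_i|$. Therefore
$$
\sum_{i\notin S\cup H}u_i^2\le C\Big(\epsilon\wedge\frac\kappa b\Big)\kappa\le C\epsilon\Delta_r.
$$

**Step (5): the likelihood.** Let $z_i=\log(\bar d_i/d_i)\ge0$. Then
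$$
z_i\le\Big(\log\frac{\Sigma_{i|S}}{\Gamma_{ii}}-5\epsilon\Big)_++\Big(\log\frac{\Gamma_{ii}}{g_i}-2\epsilon\Big)_+,
$$
and
$$
\phi(g_i/\widehat\psi_i)=\phi(e^{u_i-z_i})\le\phi(e^{u_i})+z_i\le u_i^2+z_i.
$$
Define $\psi_i'=g_i$ on $H$ and $\psi_i'=\widehat\psi_i$ elsewhere. The preceding bounds give
$$
\sum_{i\notin S}\phi(g_i/\psi_i')\le C\epsilon\Delta_r+Z+Y(S)\le Y(S)+C\epsilon\Delta_r. \tag{B.9}
$$
Together with (2.2) and (B.6), this proves the first inequality in (4.2).

For the second, let $\psi_i''=\psi_i'\Gamma^\circ_{i|S}/g_i$. By (2.2), (B.6) and (B.9),
$$
\ell(\Gamma^\circ/S,\Psi'')=\tau(\Gamma^\circ/S)+\sum_{i\notin S}\phi(g_i/\psi_i')\le C\Delta_r.
$$
Each $\lambda_j^*$ is within a factor $e^{2\gamma}$ of $\lambda_j(\Gamma^\circ/S,\Psi'')$. Applying (B.1) to at most $t$ of them proves the second inequality. The total failure probability is at most $5/20$. ∎

### B.4 Proofs of Proposition 4.5 and Corollary 4.6

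*Proof of Proposition 4.5.* Let $\kappa=\|E\|_{[r]}$. Write $E=E_1+E_2$, where $E_1$ is a best rank-$r$ approximation. Then $E_1$ has nuclear norm $\kappa$, and $\|E_2\|_{\rm op}\le\kappa/r$. The matrix $G=L+E_1$ has rank at most $2r$, and $A_{BB'}=G_{BB'}+(E_2)_{BB'}$. Hence $\|QA_{BB'}\|_{\rm op}\le\kappa/r$, and
$$
\|QG_{BB'}\|_{\rm F}\le\sqrt{2r}\cdot2\kappa/r.
$$

For $i\in B$, let $x_i$ be the minimum norm solution of $G_{*B'}x=G_{*i}$, with $\|x_i\|=\infty$ if there is none. The leverage score of column $i$ in $G_{*,B'\cup\{i\}}$ equals $\|x_i\|^2/(1+\|x_i\|^2)$. This score depends only on $B'\setminus\{i\}$, and the leverage scores of a matrix sum to its rank. As in (B.7), the expected sum of the scores over $i\in B$ equals their expected sum over $i\in B'$, which is at most $2r$. Thus
$$
\mathbb E|\{i\in B:\|x_i\|>1\}|\le4r,\qquad \mathbb E\sum_{i\in B:\ \|x_i\|\le1}\|x_i\|^2\le4r.
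$$
Put $i\in B$ into $H_1$ if $\|x_i\|>1$ or $Q_{ii}<1/2$. The latter holds for at most $4r$ indices, since $\operatorname{Tr}(P)\le2r$. For every other $i\in B$,
$$
Q_{ii}(\widehat d_i-d_i)=(QG_{BB'})_{i*}\,x_i+(E_2)_{ii}-(P(E_2)_B)_{ii}.
$$
We sum the absolute values of the three terms over these indices.

- By Cauchy–Schwarz, the first sum has expectation at most $\sqrt{2r}\,(2\kappa/r)\,2\sqrt r\le6\kappa$.
- The second is at most $\kappa$, because $(E_2)_{ii}=-(E_1)_{ii}$.
- The third is at most the nuclear norm of $P(E_2)_B$, which is at most $2\kappa$.

Since $Q_{ii}\ge1/2$, the half $B$ contributes at most $18\kappa$ to the expected error and at most $8r$ to $\mathbb E|H_1|$. The same holds for $B'$. ∎

*Proof of Corollary 4.6.* Fix $d$ and $L$, and let $E=A-\operatorname{diag}(d)-L$. Optimizing $d$, we may assume that $E$ has zero diagonal. With probability at least $1/2$, we have $|H_1|\le64r$, and the errors $|\widehat d_i-d_i|$ outside $H_1$ sum to at most $144\sqrt r\|E\|_{\rm F}$. After removing the $\lceil144^2r/\epsilon\rceil$ largest of them, their squares sum to at most $\epsilon\|E\|_{\rm F}^2$.

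Thus $A-\operatorname{diag}(\widehat d)$ is a matrix of rank $O(r/\epsilon)$ plus $E+D'$, where $D'$ is diagonal and $\|D'\|_{\rm F}^2\le\epsilon\|E\|_{\rm F}^2$. As $E$ and $D'$ are orthogonal, $\|E+D'\|_{\rm F}^2\le(1+\epsilon)\|E\|_{\rm F}^2$. The law of the output does not depend on $(d,L)$, so we may pass to the infimum. ∎

### B.5 Proof of Theorem 4.3

Let $G=\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I$ and $F_M=\Sigma^{1/2}M^{-1}\Sigma^{1/2}-I$. Expanding the loss and using (B.1) gives
$$
\ell(\widehat\Sigma,M)=\ell(\widehat\Sigma,\Sigma)+\ell(\Sigma,M)+\langle F_M,G\rangle,\qquad 
\|F_M\|_{\rm F}\le\sqrt{2\ell(\Sigma,M)}+\ell(\Sigma,M). \tag{B.10}
$$

**Step (1): a uniform bound.** We claim that with probability at least $1-2e^{-p}$,
$$
|\langle F_M,G\rangle|\le C\sqrt{pR/n}\,\|F_M\|_{\rm F}\qquad\text{for all }M\in\mathcal M_R. \tag{B.11}
$$
By continuity, it suffices to consider models with $\Psi\succ0$. Then $M^{-1}=D-VV^\top$, with $D$ diagonal and $V\in\mathbb R^{p\times R}$. For a symmetric matrix $Y$, the quantity $\langle F_M,Y\rangle$ is a polynomial of degree at most two in $p(R+1)$ parameters. A class defined by one such polynomial inequality has VC dimension $O(pR)$ [10]. Under any probability measure, it therefore has an $\eta$-cover of size $(C/\eta)^{CpR}$ in the disagreement metric [12].

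For an isotropic Gaussian $Y$, two homogeneous halfspaces disagree with probability equal to the angle between their normals divided by $\pi$. So the normalized matrices $F_M/\|F_M\|_{\rm F}$ have Frobenius $2^{-j}$-nets of log-cardinality at most $C(j+1)pR$.

For fixed $F$, Bernstein's inequality [24] gives
$$
|\langle F,G\rangle|\le C\|F\|_{\rm F}\big(\sqrt{x/n}+x/n\big)
$$
with probability at least $1-2e^{-x}$. Apply this to the coarsest net and to differences between points of consecutive nets, taking $x$ to be a large multiple of $(j+1)pR$ at level $j$. Along the chain approximating any point, these differences have norm $O(2^{-j})$. A union bound and summation over $j$ prove (B.11), since $n\ge pR$.

**Step (2): the oracle inequality.** The sample size condition gives $C\sqrt{pR/n}\le\epsilon$. By (B.10) and (B.11),
$$
|\langle F_M,G\rangle|\le2\epsilon\,\ell(\Sigma,M)+\frac{CpR}{\epsilon n}\qquad\text{for all }M\in\mathcal M_R.
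$$
With probability at least $1-2e^{-p}$, we also have $\|G\|_{\rm op}\le C\sqrt{p/n}$ [24]. Then $\widehat\Sigma\approx_\gamma\Sigma$ with $\gamma=C\sqrt{p/n}\le\epsilon$.

Apply Theorem 4.1 with input $\widehat\Sigma$, reference $\Sigma$, and $M$ attaining $\mathrm{opt}_r(\Sigma)$. Substituting (B.10) on both sides and cancelling $\ell(\widehat\Sigma,\Sigma)$ gives
$$
(1-2\epsilon)\,\ell(\Sigma,\widehat M)\le(1+C\epsilon)\,\mathrm{opt}_r(\Sigma)+\frac{CpR}{\epsilon n}.
$$
Since $R\le Cr^2/\epsilon^4$, this completes the proof. ∎

## Appendix C Proof of Lower Bound

The following lemma relates the number of factors to sparse vectors in an affine space.

**Lemma C.1.** Let $\mathcal A=v+\mathcal W\subset\mathbb R^p$, where $\mathcal W$ is a subspace of dimension $d$ and $v\perp\mathcal W$. Let $P$ project onto $\mathcal W$. For $q>0$ with $q\ge\|v\|^2$, define
$$
\Sigma=4qI+2qP-vv^\top.
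$$
Its eigenvalues lie in $[3q,6q]$, and the following hold.

1. If some $x\in\mathcal A$ has $k$ nonzero entries and $\|x\|^2\le q$, then $\Sigma\in\mathcal M_{k+d+1}$.
2. From a decomposition of $\Sigma$ with $R$ factors, one obtains a vector in $\mathcal A$ with at most $R+d+1$ nonzero entries by solving a linear system.

*Proof.* The eigenvalue bounds are immediate. For part 1, let $D$ be the diagonal projector onto the support of $x$. Since $v=x-Px$,
$$
vv^\top\preceq2xx^\top+2(Px)(Px)^\top\preceq2qD+2qP.
$$
So $L=2qD+2qP-vv^\top$ is positive semidefinite of rank at most $k+d+1$. The remainder $\Sigma-L=4qI-2qD$ is a positive diagonal matrix.

For part 2, let $\Sigma=\Psi+L$, and let $J$ be the support of the diagonal matrix $4qI-\Psi=L-2qP+vv^\top$. Comparing ranks gives $|J|\le R+d+1$. If $y_J=0$ and $Py=0$, then $0\le y^\top Ly=-(v^\top y)^2$, so $v^\top y=0$. Hence $v\in\mathcal W+\mathbb R^J$, which means that $\mathcal A$ contains a vector supported on $J$. ∎

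For rational $\mathcal A$, Cramer's rule provides a bound $q$ of polynomial bit length on the squared norm of a sparsest vector. This justifies the remark following Theorem 4.7.

### C.1 Proof of Theorem 4.7

We use the following result [5, 2]. For every constant $c'$, given sets $A_1,\dots,A_s$ and an integer $k\ge1$, it is NP-hard to distinguish two cases:

- **(a)** Some $k$ of the sets partition the ground set.
- **(b)** Every cover of the ground set uses at least $c'k$ sets.

Consider the real solutions $x\in\mathbb R^s$ of $\sum_jx_j\mathbf 1_{A_j}=\mathbf 1$, and repeat each coordinate $s$ times. This gives a rational affine space $\mathcal A\subset\mathbb R^p$ with $p=s^2$ and dimension at most $s$. Take $q=p$. If $\mathcal A$ is empty or $\|v\|^2>q$, then case (a) is impossible. Otherwise, construct $\Sigma$ as in Lemma C.1 and put $r=3ks$. The matrix $\Sigma$ is rational and has condition number at most two.

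In case (a), $\mathcal A$ contains a zero-one vector with $ks$ nonzero entries. Since $ks+s+1\le r$, part 1 of the lemma gives $\Sigma\in\mathcal M_r$.

In case (b), the support of every real solution is a cover. So every vector in $\mathcal A$ has at least $c'ks$ nonzero entries. By part 2, every decomposition of $\Sigma$ needs at least
$$
c'ks-s-1\ge(c'-2)\,r/3
$$
factors. Choosing $c'>3c+2$ completes the proof. ∎
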